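# Learning Stochastic Finite Automata from Shuffled Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert, in the sense of de la Higuera, lists the strings of a stochastic deterministic finite automaton (sdfa) without repetition, and ranks take the place of frequencies. We ask what is lost if the list is shuffled. We characterise the pairs of sdfa that cannot be told apart from the bare set of examples. One algorithm, polynomial in the length of the sample, identifies every rational sdfa with probability one up to this ambiguity. For generic strongly connected automata the probabilities can be read off the prefix tree acceptor, and we compute the value of the ranks exactly. If $1/s$ is the Zipf exponent of the automaton, the set retains in the limit the fraction $s(1-s)\zeta(2-s)$ of the Fisher information of the list, in all directions but one. The fraction in the last direction is also computed.

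**Keywords:** grammatical inference, identification with probability one, deduplicated data, Fisher information, slender languages.

## 1 Introduction and Related work

Sdfa are usually learned by comparing frequencies in a multisample, and can then be identified with probability one [CO94, HT00]. De la Higuera [Hig98] considered instead an expert who draws each string from the target distribution conditioned on its being new. His algorithms compare ranks. They are stated for left-infinite automata when the structure is known, and for order-distinguishable automata when it is not.

Data without repetitions, such as word lists and deduplicated corpora, have often been sorted or shuffled as well. The learner then has neither counts nor ranks. *How much were the ranks worth?* We have not found this question in the literature, and we give three answers.

- For generic strongly connected automata, the branching frequencies of the prefix tree acceptor converge to the $s$-th powers of the probabilities. This gives an explicit estimator that needs no ranks (Proposition 1).
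- For these automata, shuffling costs only an explicit constant factor in Fisher information. The factor tends to 1 as the Zipf exponent tends to 1 (Theorem 1).
- For arbitrary sdfa we determine exactly what the set identifies, and give an algorithm that identifies it. Neither restriction of [Hig98] is needed (Theorem 2).

We use several ideas from elsewhere. The expert's list is a successive sample [Ros72], or size-biased order, whose construction from exponential clocks is standard (see [Gne23]). The size of a deduplicated sample was studied in [Kar67], power laws for random strings in [CM04], and renewal theory for prefix trees in [Jan12]. The information in ranks is that of Cox's partial likelihood [Cox75]. The information $y^2/(e^y-1)$ in a presence-or-absence observation goes back to Fisher's analysis of dilution series [Fis22].

Learners that see only a set are called set-driven [WC80], and enumeration combined with statistical tests is due to Angluin [Ang88]. Our notion of twins is a coarsening of the almost-equivalence of weighted automata of [MQ11], which is proportionality outside a finite set.

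Section 2 fixes the notation. Section 3 estimates the probabilities of a given structure, section 4 measures the loss, and section 5 treats unknown structures.

## 2 Preliminaries

Let $A=\langle X,Q,q_0,P,\delta\rangle$ be a sdfa over a fixed alphabet $X$. In state $q$ it emits $a\in X$ with probability $P(q,a)$ and stops with probability $P(q,\lambda)$. We assume that all transitions have positive probability, that all states are useful, and that the language $L$ is infinite. Probabilities are real unless we say that they are rational.

The *weight* of a path is the product of its transition probabilities. Every cycle (simple closed path) has weight less than 1. We write $P(u)$ for the weight of the path reading $u$ from $q_0$, and $p(w)$ for the probability of the string $w$. The letters $c,C$ denote positive constants that may depend on the automata. We have

$$p(w)\ge e^{-C(|w|+1)}\quad(w\in L),\qquad \sum_{|w|\ge k}p(w)\le Ce^{-ck}.\tag{1}$$

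The expert draws $w_n$ from $p$ conditioned on $L\setminus\{w_1,\dots,w_{n-1}\}$. The *list* is $(w_1,\dots,w_n)$ and the *set* is $S_n=\{w_1,\dots,w_n\}$. Our learners are functions of $S_n$ alone, so they cannot compare it with $S_{n-1}$.

Give each $w\in L$ an independent exponential clock $T_w$ of rate $p(w)$. Sorting by clocks produces the expert's list, and multiplying all rates by a constant does not affect its law. Let $S(t)=\{w:T_w\le t\}$ and let $\tau_n$ be the $n$-th smallest clock, so that $S_n=S(\tau_n)$. Put

$$\pi(y)=1-e^{-y},\qquad N(t)=\mathbb E|S(t)|=\sum_w\pi(tp(w)),$$

and define $t_n$ by $N(t_n)=n$.

A language is *slender* if it has boundedly many strings of each length. A *grid* is a set $\{u_0z_1^iu_1z_2^ju_2: i,j\ge0\}$ with $z_2\ne\lambda$. Its *size* is $|u_0z_1u_1z_2u_2|$, and it is a *line* if $z_1=\lambda$. A set $D\subseteq L$ is *sparse* if each interval of length 1 contains $\log p(w)$ for boundedly many $w\in D$. The second part of the next lemma is classical (see [PS95]).

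**Lemma 1**

1. The intersection of $L$ with a line is sparse, with a bound depending only on $A$.
2. The language of a dfa is either a finite union of lines and single strings, or contains a grid of pairwise distinct strings in which $z_1$ and $z_2$ are read along non-empty closed paths. It is slender exactly in the first case.

**Proof**

1. Write the line as $\{vz^jv'\}$. For $j\ge|Q|$ the states $\delta(q_0,vz^j)$ are undefined or have period at most $|Q|$. Within a residue class, either no string is in $L$ or each step multiplies $p$ by the weight of a closed path, which is at most $e^{-c}$.

2. Remove useless states. If no cycle can reach a different cycle, we are in the first case. Otherwise let $z_1,z_2$ label two such cycles, and choose the connecting path $u_1$ so that it uses an edge outside the first. The position at which the path leaves the first cycle determines $i$, and the length then determines $j$. This gives at least $ck^2$ strings of length at most $k$ for large $k$, so the language is not slender. ◇

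Let $\chi(y)=\min(y,1/y)$. It dominates $ye^{-y}$, $\pi(y)(1-\pi(y))$ and $|\pi(y)-1_{y\ge1}|$. For sparse $D$, $t>0$ and $K\ge1$, summing geometric series gives

$$\sum_{w\in D:\ \chi(tp(w))\le1/K}\chi(tp(w))\le C/K.\tag{2}$$

Uniformly over grids $G$ and $t\ge2$,

$$\sum_{w\in G}\chi(tp(w))\le C\log t.\tag{3}$$

Indeed, strings longer than $C\log t$ contribute at most 1 by (1), and the others lie on $O(\log t)$ lines.

**Lemma 2**

For $K\ge2$ and large $n$, $\Pr(t_n/K<\tau_n\le Kt_n)\ge1-C/\log K$.

**Proof**

We have $\operatorname{Var}|S(t)|=N(2t)-N(t)$. This is at least $c$ for $t\ge1$, since pumping a cycle gives a string with $c\le tp(w)\le1$. It is at most $2(N(t)-N(t/2))$ by concavity. Chebyshev's inequality therefore bounds the two tails by $2/(N(Kt_n)-n)$ and $1/(n-N(t_n/K))$. Both are $O(1/\log K)$. ◇

## 3 Learning the probabilities without ranks

Ranks are sometimes indispensable. Take one state and one letter, with $p(a^k)=(1-\alpha)\alpha^k$. The events "$a^{2k}$ precedes $a^{2k+1}$" are independent and have probability $1/(1+\alpha)$, so the list reveals $\alpha$. The set differs from $\{a^k:k<n\}$ in only a few strings, and section 5 shows that it cannot reveal $\alpha$. We therefore need some branching.

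**Definition 1**

A sdfa is *generic* if it is strongly connected and the weights of its cycles are not all integer powers of one number.

On a strongly connected graph other than a single cycle, almost every choice of probabilities is generic. In this section and the next, $A$ is generic and its structure is given.

Let $P^{(\gamma)}$ be the matrix with entries $\sum_{a:\delta(q,a)=q'}P(q,a)^\gamma$. Its spectral radius decreases strictly from a value above 1 at $\gamma=0$ to a value below 1 at $\gamma=1$. Let $s\in(0,1)$ be the point where it equals 1. The number $1/s$ is the Zipf exponent of $A$.

A *loop* is a non-empty string whose path returns to $q_0$ at its end and not before. A *tail* is a string of $L$ whose path never returns to $q_0$. Each $w\in L$ is uniquely a product of loops followed by a tail. For a loop $z$ put $\ell(z)=-\log P(z)$, and for a tail $r$ put $\ell(r)=-\log p(r)$.

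Conjugating $P^{(s)}$ by its Perron vector gives an irreducible finite Markov chain, in which the first loop is $z$ with probability $e^{-s\ell(z)}$. These numbers thus sum to 1. Deleting the transitions into $q_0$ lowers the spectral radius, so for some $\varepsilon>0$ both $\sum_z e^{-s\ell(z)+\varepsilon|z|}$ and $\sum_r e^{-s\ell(r)+\varepsilon|r|}$ converge.

Let $z_1,z_2,\dots$ be independent loops with this law. Put $V_k=\sum_{i\le k}\ell(z_i)$ and $\mu=\mathbb E\ell(z_1)$. The steps are at least $c$. They are non-lattice, because the weight of a cycle is a ratio of weights of closed paths at $q_0$. The key renewal theorem [Fel71, XI.1] then states that, for continuous $g$ with $|g(\xi)|\le Ce^{-c|\xi|}$,

$$\mathbb E\sum_{k\ge0}g(\xi-V_k)\longrightarrow\frac1\mu\int_{\mathbb R} g\qquad(\xi\to\infty).\tag{4}$$

**Lemma 3**

Let $\varphi$ be continuous on $(0,\infty)$, with $|\varphi(y)|\le C\pi(y)(1+|\log y|)^4$, and put $\varphi^*=\int_0^\infty\varphi(y)y^{-s-1}dy$. There are $\kappa,\kappa_q>0$, independent of $\varphi$, such that as $t\to\infty$

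$$t^{-s}\sum_{w\in L}\varphi(tp(w))\to\kappa\varphi^*,\qquad t^{-s}\sum_{u:\delta(q_0,u)=q}\varphi(tP(u))\to\kappa_q\varphi^*.$$

**Proof**

With $g(\xi)=e^{-s\xi}\varphi(e^\xi)$, the first expression equals

$$\sum_re^{-s\ell(r)}\,\mathbb E\sum_kg(\log t-\ell(r)-V_k).$$

The inner sum is bounded, since the steps are at least $c$. Now (4) and dominated convergence give the limit, with $\kappa=\mu^{-1}\sum_re^{-s\ell(r)}$. For the second expression, replace tails by the paths from $q_0$ to $q$ that do not return to $q_0$. ◇

Since $\pi^*=\Gamma(1-s)/s$, we obtain

$$n\sim\kappa\,t_n^s\,\Gamma(1-s)/s.\tag{5}$$

Consider the nodes of the prefix tree acceptor of $S_n$ that lead to state $q$. Let $f_n(q,a)$ be the fraction of them that have an $a$-child, and $f_n(q,\lambda)$ the fraction that are final.

**Proposition 1**

With probability one, $f_n(q,x)\to P(q,x)^s$ for all $q$ and $x\in X\cup\{\lambda\}$. Hence, if $q$ has at least two possible outcomes and $\gamma_n$ solves $\sum_xf_n(q,x)^{\gamma_n}=1$, then

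$$\gamma_n\to1/s,\qquad f_n(q,x)^{\gamma_n}\to P(q,x).$$

**Proof**

For $S(t)$, the numerator and denominator of $f$ are sums of indicators indexed by the strings $u$ leading to $q$. These indicators have means $\pi(tP(u)P(q,x))$ and $\pi(tP(u))$. By Lemma 3 the sums have means asymptotic to $\kappa_q\pi^*t^sP(q,x)^s$ and $\kappa_q\pi^*t^s$.

Two indicators are independent unless one index is a prefix of the other. For $s<\gamma<\min(1,2s)$, each variance is therefore at most

$$2\sum_u(|u|+1)(tP(u))^\gamma=O(t^\gamma).$$

Chebyshev's inequality and the Borel–Cantelli lemma show that both sums are almost surely asymptotic to their means along $t=(1+\varepsilon)^k$. Both are monotone in $t$ and $\varepsilon$ is arbitrary, so this holds as $t\to\infty$. Take $t=\tau_n$. Finally, $\sum_xP(q,x)^{s\gamma}$ is strictly decreasing in $\gamma$ and equals 1 at $1/s$. ◇

**Example:** take one state, with probabilities $1/9$, $4/9$, $4/9$ for $a$, $b$, $\lambda$. Then $s=1/2$. The frequencies tend to $1/3$, $2/3$, $2/3$, and the exponent that makes them sum to 1 is 2.

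The same proof applies to the rank-based estimator of [Hig98, Proposition 1], which counts a comparison only once both sides have appeared. If $\alpha=P(q,x)\in(0,1)$, a win for $x$ is counted at $u$ with probability $\pi((1-\alpha)y)-(1-\alpha)\pi(y)$, where $y=tP(u)$. That estimator therefore tends to

$$\frac{(1-\alpha)^s-(1-\alpha)}{\alpha^s+(1-\alpha)^s-1}.$$

For the letter $a$ above this is about $0.195$, not $1/9$. Discarding unfinished comparisons thus leaves a bias that does not vanish.

## 4 Measuring the loss

Let $J_n^{\rm list}$ and $J_n^{\rm set}$ be the Fisher information matrices of the list and of the set, for the $d$ free probabilities of the structure.

**Definition 2**

A function $h$ on $L$ is *additive* if real numbers can be assigned to the pairs $(q,x)$ so that $h(w)$ is their sum along the path of $w$, the final $(q,\lambda)$ included.

The derivative of $\log p$ in a non-zero direction of the parameters is additive and non-constant. Conversely, for additive $h$ and small $\theta$, the distribution proportional to $pe^{\theta h}$ is generated by a sdfa with the same structure. Directions thus correspond to additive functions modulo constants, and we write $J_n(h)$ for the information about $\theta$ at $0$.

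For a loop put $h(z)=h(zr)-h(r)$, which does not depend on the tail $r$. Give tails the law proportional to $e^{-s\ell(r)}$. Let $\mathcal H_0$ be the space of additive functions with $\mathbb Eh(z)=\mathbb Eh(r)=0$. Every additive function is uniquely

$$h=h_0+\alpha\log p+\text{constant},\qquad h_0\in\mathcal H_0.$$

For $t\ge e$ we define a norm on $\mathcal H_0$ by

$$\|h_0\|_t^2=\frac{\log t}{\mu}\,\mathbb Eh_0(z)^2+\mathbb Eh_0(r)^2.$$

**Theorem 1**

Let $A$ be generic, let $\zeta$ be Riemann's function, and put

$$\eta=s(1-s)\zeta(2-s),\qquad v_1=(\log\Gamma)''(1-s),\qquad v_2=(\log(\Gamma\zeta))''(2-s).$$

Uniformly over non-constant additive $h$,

$$J_n^{\rm list}(h)\sim n\left(\|h_0\|_{t_n}^2+\alpha^2v_1\right),\qquad J_n^{\rm set}(h)\sim\eta\,n\left(\|h_0\|_{t_n}^2+\alpha^2v_2\right).$$

Consequently $d-1$ eigenvalues of $(J_n^{\rm list})^{-1}J_n^{\rm set}$ tend to $\eta$, and the remaining one tends to $\eta v_2/v_1>0$.

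Comparing $\zeta$ with an integral gives $s<\eta<s(2-s)$. For $s=0.5$, $0.75$ and $0.9$, the factor $\eta$ is about $0.65$, $0.86$ and $0.95$. Both limits tend to 1 as $s\to1$. The exceptional direction consists in raising $p$ to a power.

We first refine Lemma 3.

**Lemma 4**

Let $\varphi$ be as in Lemma 3. Uniformly over $h\in\mathcal H_0$ with $\|h\|_t=1$, the quantity $t^{-s}\sum_w\varphi(tp(w))h(w)^j$ tends to $0$ for $j=1$, tends to $\kappa\varphi^*$ for $j=2$, and is bounded for $j=4$.

**Proof**

Let $\sigma^2=\mathbb Eh(z)^2$. Seminorms with the same kernel on a finite-dimensional space are equivalent, so $|h(z)|\le C\sigma|z|$ and $|h(r)|\le C(1+|r|)$. With $g$ as before, put

$$H_k=\sum_{i\le k}h(z_i),\qquad \Phi_j(\xi)=\mathbb E\sum_kg(\xi-V_k)H_k^j.$$

Let $k_0=\lceil C(1+\xi^+)\rceil$. We always have $\sum_k|g(\xi-V_k)|\le C$, and $|g(\xi-V_k)|\le Ce^{-ck}$ for $k>k_0$. Doob's inequality gives $\mathbb E\max_{k\le k_0}H_k^4\le C\sigma^4k_0^2$. Hence

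$$|\Phi_j(\xi)|\le C\sigma^j(1+\xi^+)^{j/2}\qquad(0\le j\le4).\tag{6}$$

Let $\xi\to\infty$, let $\nu\le k_0$ be the first $k$ with $V_k\ge\xi-\sqrt\xi$, and put $Y=\xi-V_\nu\le\sqrt\xi$. The steps have exponential tails, so $Y\to\infty$ in probability. The terms $k<\nu$ contribute $o(1)\sigma^j$ to $\Phi_j$. The strong Markov property and (6) give

$$\Phi_1(\xi)=\mathbb E[H_\nu\Phi_0(Y)]+O(\sigma\xi^{1/4}),\qquad\Phi_2(\xi)=\mathbb E[H_\nu^2\Phi_0(Y)]+O(\sigma^2\xi^{3/4}).$$

By (4), the bounded variable $\Phi_0(Y)$ tends to $\varphi^*/\mu$ in probability. By Wald's identities, $\mathbb EH_\nu=0$ and $\mathbb EH_\nu^2=\sigma^2\mathbb E\nu$, where $\mathbb E\nu\sim\xi/\mu$. With the fourth-moment bound we obtain, uniformly in $h$,

$$\Phi_1(\xi)=o(1)\,\sigma\sqrt\xi,\qquad\Phi_2(\xi)=(\varphi^*/\mu+o(1))\,\sigma^2\xi/\mu.$$

The quantity in the statement is

$$\sum_re^{-s\ell(r)}\sum_{i=0}^j\binom ji h(r)^{j-i}\,\Phi_i(\log t-\ell(r)).$$

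Since $\sigma^2\log t\le\mu$, (6) justifies dominated convergence. We conclude using $\mathbb Eh(r)=0$ and $\|h\|_t=1$. ◇

We apply this to $\varphi_1(y)=ye^{-y}$ and $\varphi_2(y)=y^2/(e^y-1)$, for which

$$\varphi_1^*=\Gamma(1-s),\qquad\varphi_2^*=\Gamma(2-s)\zeta(2-s).$$

Differentiating in $s$ shows that $v_i$ is the variance of $\log y$ under the density $\varphi_i(y)y^{-s-1}/\varphi_i^*$.

Let $h=h_0+\alpha\log(tp)$ with $\|h_0\|_t^2+\alpha^2=1$. Expanding the square and applying Lemmas 3 and 4 to $\varphi_i(y)\log^ky$, we get uniformly

$$\min_{\rho\in\mathbb R}\sum_w\varphi_i(tp(w))(h(w)-\rho)^2\sim\kappa\varphi_i^*t^s\left(\|h_0\|_t^2+\alpha^2v_i\right).\tag{7}$$

The minimising $\rho$ is bounded. For any bounded $\rho$ the same lemmas give

$$\sum_w\pi(tp(w))\,|h(w)-\rho|^j=O(t^s)\qquad(0\le j\le4).\tag{8}$$

**Proof of Theorem 1**

Allow $h$ to depend on $n$, with $\|h_0\|_{t_n}^2+\alpha^2=1$. Write $y=t_np(w)$ and omit $w$ from sums. Choose the additive constant in $h$ so that

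$$\sum h\,\varphi_2(y)=0.\tag{9}$$

By (5) and (8), $\sum|h|^j|\psi(y)|=O(n)$ whenever $j\le4$ and $|\psi|\le C\pi$. We use this repeatedly.

*Step 1: the random time.* Let $\tau$ be $\tau_n$ or $\tau_{n+1}$. By Lemma 3, both $N(t)$ and $tN'(t)$ have order $t^s$. As $\operatorname{Var}|S(t)|\le N(t)$, Chebyshev's inequality gives $\tau/t_n-1=O_P(n^{-1/2})$. Chernoff's bound gives $\Pr(\tau>Kt_n)\le e^{-cK^s}$ for large $K$. Hence $\tau/t_n\to1$ in $L^2$.

For $f$ with $\sum pf^2<\infty$, consider the martingale and its predictable variation

$$M_t(f)=\sum f\,\big(1_{T_w\le t}-p\min(T_w,t)\big),\qquad\langle M(f)\rangle_t=\sum f^2p\min(T_w,t).$$

Write $M=M(h)$. By independence, $\mathbb EM_{t_n}^4$ and $\mathbb E\langle M\rangle_{t_n}^2$ are $O(n^2)$. Since $\langle M\rangle_t$ is concave and vanishes at 0,

$$\mathbb E(M_\tau-M_{t_n})^2=\mathbb E|\langle M\rangle_\tau-\langle M\rangle_{t_n}|\le\mathbb E\big[\,|\tau/t_n-1|\,\langle M\rangle_{t_n}\big]=o(n).\tag{10}$$

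In particular $M_\tau^2/n$ is uniformly integrable, and

$$\mathbb Eh(w_{n+1})^2=\mathbb E\big[\langle M\rangle_{\tau_{n+1}}-\langle M\rangle_{\tau_n}\big]=o(n).\tag{11}$$

*Step 2: the list.* Its information is the expected sum of the conditional variances of $h(w_1),\dots,h(w_n)$. The mean waiting time for a draw is the inverse of the remaining mass, so

$$J_n^{\rm list}(h)=\mathbb E\int_0^{\tau_n}F(t)\,dt,\qquad F(t)=\min_\rho\sum_{w\notin S(t)}p\,(h-\rho)^2.$$

As $F(t)\,dt\le d\langle M\rangle_t$, (10) lets us replace $\tau_n$ by $t_n$ at a cost of $o(n)$.

To estimate $F(t)$ for large $t$, normalise and centre $h$ for the moment as in (7). Then $tF(t)=Z_2-Z_1^2/Z_0$, where $Z_j=\sum_{w\notin S(t)}tp\,h^j$. The mean of $Z_j$ is $\sum\varphi_1(tp)h^j$, and its variance is $O(t^s)$ by (8). Also $0\le tF(t)\le Z_2$, and $Z_2/t^s$ is bounded in $L^2$. So (7) gives

$$t\,\mathbb EF(t)\sim\kappa\Gamma(1-s)\,t^s\left(\|h_0\|_t^2+\alpha^2v_1\right).$$

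By homogeneity this holds uniformly over all non-constant $h$. A bounded initial range of $t$ contributes $O(1)$ to the integral. Integrating and using (5) proves the first formula.

*Step 3: the score of the set.* From now on $\tau=\tau_{n+1}$. We have

$$\Pr(S_n=S,\ \tau\in dt)=p(L\setminus S)\,e^{-tp(L\setminus S)}\prod_{w\in S}\pi(tp(w))\,dt.$$

Put $b(y)=y/\pi(y)$ and $U(S,t)=\sum h\,\big(1_{w\in S}\,b(tp)-tp\big)$. Replace $p$ by $pe^{\theta h}$, which needs no normalisation, and differentiate. The score of $S_n$ is found to be $\mathbb E[\Xi\mid S_n]$, where

$$\Xi=U(S_n,\tau)+\mathbb E[h(w_{n+1})\mid S_n].$$

The second term is $o_P(\sqrt n)$ by (11).

Given $S_n$ and $\tau$, the clocks of $S_n$ are independent exponentials conditioned to be at most $\tau$. Hence $\Xi=\mathbb E[M_\tau\mid S_n,\tau]$. Likewise $U_0:=U(S(t_n),t_n)$ equals $\mathbb E[M_{t_n}\mid S(t_n)]$. So $\Xi^2/n$ and $U_0^2/n$ are uniformly integrable. By independence,

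$$\mathbb EU_0^2=\sum h^2\varphi_2(y).\tag{12}$$

*Step 4: the unknown time does not matter.* Fix $K$ and let $I=[t_-,t_+]$, where $t_\pm=t_n(1\pm K/\sqrt n)$. We claim that

$$\sup_{t,t'\in I}|U(S(t),t')-U_0|=o_P(\sqrt n).\tag{13}$$

Note that $\Pr(T_w\in I)\le2Kn^{-1/2}ye^{-y/2}$ for large $n$.

First vary $t$. With $f=h\,b(y)$,

$$U(S(t),t_n)-U(S(t_-),t_n)=M_t(f)-M_{t_-}(f)+\int_{t_-/t_n}^{t/t_n}\ \sum_{w\notin S(\theta t_n)}fy\ d\theta.$$

We have $\sum f^2\Pr(T_w\in I)=O(\sqrt n)$, so Doob's inequality makes the martingale term $O_P(n^{1/4})$ uniformly on $I$. The integrand has variance $O(n)$ and mean $\sum fye^{-\theta y}$. This mean vanishes at $\theta=1$ by (9), and its derivative is $O(n)$. The integrand therefore has $L^1$ norm $O(\sqrt n)$, and the integral is $O_P(1)$ uniformly.

Now vary $t'=\theta t_n$. The derivative of $U(S,\theta t_n)$ in $\theta$ is

$$\dot U(S,\theta)=\sum hy\,\big(1_{w\in S}\,b'(\theta y)-1\big).$$

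The functions $b'(y)$ and $y^2b''(y)$ are bounded, and $y(\pi(y)b'(y)-1)=-\varphi_2(y)$. Thus $\dot U(S(t_n),1)$ has mean zero by (9), and variance $O(n)$. For $t$ and $\theta t_n$ in $I$,

$$|\dot U(S(t),\theta)-\dot U(S(t_n),1)|\le\frac{CK}{\sqrt n}\sum_{w\in S(t_+)}|h|+C\sum_{T_w\in I}|h|\,y.$$

The right side has mean $O(\sqrt n)$. As $|\theta-1|\le K/\sqrt n$, varying $t'$ changes $U$ by $O_P(1)$. This proves (13).

*Step 5: conclusion.* By step 1, $\tau_n$ and $\tau_{n+1}$ lie in $I$ with probability close to 1 when $K$ is large. So $\Xi$, $U_0$ and $U_1:=U(S_n,t_n)$ differ by $o_P(\sqrt n)$. Uniform integrability gives $\|\Xi-U_0\|_2=o(\sqrt n)$.

The variable $U_1$ is a function of $S_n$. If $[\cdot]$ denotes truncation at $\pm R\sqrt n$, then

$$\|\Xi-\mathbb E[\Xi\mid S_n]\|_2\le\|\Xi-[U_1]\|_2\le\|\Xi-[\Xi]\|_2+o(\sqrt n).$$

Letting $R$ grow shows that the left side is $o(\sqrt n)$. Hence $J_n^{\rm set}(h)=\mathbb EU_0^2+o(n)$. The second formula follows from (12), (9), (7) and (5), because $s\varphi_2^*/\Gamma(1-s)=\eta$. The statement on eigenvalues follows by the min-max principle. ◇

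## 5 Learning the structure without ranks

We return to arbitrary sdfa. The example opening section 3 is not the only obstacle. Let $p(a^iba^j)$ be proportional to $2^{-i-j}$. Obtain $p'$ by doubling the probabilities on $a^*b$ and normalising. Both come from left-infinite sdfa, and the ranks of $a^ib$ and $a^iba$ separate them. But at any given time only a few strings of $a^*b$ are in doubt, so the set holds only a bounded amount of evidence. We show that these two examples exhibit all the obstacles.

**Definition 3**

Two sdfa $A,B$, with distributions $p,p'$, are *twins* if they have the same language $L$ and one of the following holds:

(a) $L$ is slender, and $\log p'-\beta\log p$ is bounded on $L$ for some $\beta>0$;

(b) $L$ is not slender, and $\log p'-\log p$ is bounded on $L$ and constant outside a slender set.

This is an equivalence relation.

**Theorem 2**

1. If $A$ and $B$ are twins, a sequence of events determined by $S_n$ has probability tending to 0 under $A$ if and only if it does under $B$. So no test based on $S_n$ separates them with vanishing errors.
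2. If they are not twins, some test based on $S_n$ is, with probability one under either, correct for all large $n$.
3. There is an algorithm that reads only $S_n$ and runs in time polynomial in its total length. For every target with rational probabilities, it converges with probability one to a fixed twin of the target.

When $A$ and $B$ have the same language, consider the reachable part of their product. Call the pair *$\beta$-balanced* if the $B$-weight of each cycle of the product is the $\beta$-th power of its $A$-weight.

In that case $\log P'(u)-\beta\log P(u)$ is unchanged by deleting cycles. It takes finitely many values and can be stored in the state. So $p'/p^\beta$ has finitely many level sets, each accepted by a dfa whose closed paths are closed in the product.

Twins of type (b) are 1-balanced, by pumping. For them let $D$ be the set where $p'/p$ differs from its constant. For type (a) let $D=L$. In both cases $D$ is regular and slender. By Lemma 1 it is sparse for both automata.

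**Proof of Theorem 2, part 1**

Let $\Pr(S_n\in\mathcal E_n)\to0$ under $A$, and use primes for $B$. In case (b), rescale $p$ so that $p=p'$ outside $D$, and let $R$ bound $p/p'$ and $p'/p$. In case (a) let $R=1$. Use common unit exponentials: $T_w=e_w/p(w)$ and $T'_w=e_w/p'(w)$.

Fix $\varepsilon>0$. By Lemma 2 and (2), we can choose $K$ and then $K'$ so that, for large $n$, the following hold with probability at least $1-\varepsilon$:

- $t'_n/K<\tau'_n\le Kt'_n$;
- every $w\in D$ with $t'_np'(w)>K'$ has $T'_w<t'_n/(RK)$;
- every $w\in D$ with $t'_np'(w)<1/K'$ has $T'_w>RKt'_n$.

Call this the good event. The other strings of $D$ form a set $D_n$ of bounded size.

In case (a), put $t=(t'_n)^{1/\beta}$. On the good event, $S'_n$ contains all strings with $tp(w)>K''$ and none with $tp(w)<1/K''$, for a constant $K''\ge1$. For any such set $S$ of size $n$, (2) gives

$$\Pr(S_n=S)\ge\Pr(S(t)=S)=\prod_{w\in S}\pi(tp(w))\prod_{w\notin S}e^{-tp(w)}\ge c_\varepsilon>0.$$

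So $\mathcal E_n$ eventually contains no such set, and $\Pr(S'_n\in\mathcal E_n)\le\varepsilon$.

In case (b), let $T''$ equal $T'$ on $D_n$ and $T$ elsewhere. On the good event $S''_n=S'_n$. The laws of $T''$ and $T$ differ in boundedly many rates, each by a factor at most $R$. Their density ratio is therefore at most some $C_\varepsilon$, except on an event of $T''$-probability at most $\varepsilon$. Hence

$$\Pr(S'_n\in\mathcal E_n)\le2\varepsilon+C_\varepsilon\Pr(S_n\in\mathcal E_n).$$

In both cases $\Pr(S'_n\in\mathcal E_n)\to0$. The converse follows by symmetry. ◇

The other two parts rest on a gap between bounded and logarithmic discrepancy. For a grid $G$, let $G[k]$ be its part with $i,j\le k$. Put

$$\Delta(w)=\pi(tp(w))-\pi(t'p'(w)).$$

**Lemma 5**

1. For twins there are $c,\beta>0$ such that $t'=ct^\beta$ gives $\sum_w|\Delta(w)|\le C$ for all $t$.
2. Suppose that $A,B$ have the same language and are not twins. There are grids $G_1,G_2\subseteq L$, on each of which $\log p$ and $\log p'$ are affine in $(i,j)$, such that for all large $t$, all $t'>0$ and all $k\ge(\log t)^{3/2}$,
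$$\sum_{w\in G_1[k]}|\Delta(w)|+\sum_{w\in G_2[k]}|\Delta(w)|\ge c\log t.$$

**Proof**

1. Choose $t'$ so that $\Delta=0$ outside $D$ and $\log(t'p')=\beta\log(tp)+O(1)$ on $D$. By (2), replacing $\pi(y)$ by $1_{y\ge1}$ on $D$ costs $O(1)$. The two indicators differ only where $|\log(tp)|\le C$, that is, on boundedly many strings.

2. Suppose first that the pair is not balanced for any $\beta$. Two cycles of the product then have weights $e^{-a_l}$ in $A$ and $e^{-b_l}$ in $B$ ($l=1,2$), with $b_1/a_1\ne b_2/a_2$. Let $G_l$ be a line pumping the $l$-th cycle. Then

$$\sum_{w\in G_l[k]}\Delta(w)=\frac{\log t}{a_l}-\min\Big(k,\frac{\log^+t'}{b_l}\Big)+O(1).$$

If both sums were at most $c\log t$ in absolute value, $\log^+t'/\log t$ would be within $cb_l+o(1)$ of $b_l/a_l$ for both $l$. This is impossible for small $c$.

Suppose now that the pair is $\beta$-balanced. As they are not twins, $L$ is not slender, so some level set of $p'/p^\beta$ is not slender. If $\beta=1$, at least two level sets are not slender. By Lemma 1, each such level set contains a grid of distinct strings pumping closed paths of the product. For each $i\le c\log t$, such a grid has two consecutive values of $j$ with $tp(w)\in[1,C]$.

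If $\beta\ne1$, take $G_1=G_2$ and pair these two strings. If $\beta=1$, take $G_1,G_2$ in different level sets, and for each $i$ pair one such string from each.

We obtain at least $c\log t$ disjoint pairs, within which $\log(p'/p)$ differs by a fixed non-zero amount. Whatever $t'$ is, one string of each pair has $|\log(t'p'/(tp))|\ge c$. Since $tp\in[1,C]$, it has $|\Delta|\ge c$. ◇

A *test set of order $m$* is obtained from a grid of size at most $\log m$ by keeping the indices $0\le i,j\le m^2$ at which some affine function of $(i,j)$ is positive. There are polynomially many such grids, and half-planes cut out $O(m^8)$ subsets of the indices. The test sets of order $m$ can thus be listed in time polynomial in $m$.

**Lemma 6**

With probability one, for all large $t$:

1. $S(t)$ contains all strings of $L$ of length at most $c\log t$, and no string longer than $C\log t$;
2. every test set $E$ of order at most $C\log t$ satisfies
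$$\Big|\,|S(t)\cap E|-\sum_{w\in E}\pi(tp(w))\Big|\le(\log t)^{2/3}.$$

**Proof**

Consider first the times $t=e^{\sqrt k}$. By (1), for suitable $c,C$ the first assertion fails with probability at most $te^{-\sqrt t}+1/t$ when $k$ is large.

By (3), $|S(t)\cap E|$ is a sum of independent indicators with variance $O(\log t)$. By Bernstein's inequality it deviates from its mean by $\frac12(\log t)^{2/3}$ with probability at most $2e^{-ck^{1/6}}$. There are $k^{O(1)}$ test sets of order at most $2C\log t$, so the Borel–Cantelli lemma applies.

Between consecutive times $S(t)$ is monotone and $\log t$ moves by $O(k^{-1/2})$. By (3) the means move by $O(1)$. Both assertions follow for all large $t$, after adjusting the constants. ◇

We can now give the algorithm.

```
Algorithm fits
input : a sdfa B with distribution p', a finite set S
output : Boolean
begin
  m ← length of the longest string of S
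  if S is not included in L(B) then return false
  if a string of L(B) of length ≤ log m is not in S then return false
  for k = 0 to m^3 do
    t' ← (1 + 1/m)^k
    if | |S ∩ E| − Σ_{w∈E} π(t' p'(w)) | ≤ m^(3/4)
       for every test set E of order m
    then return true
  end for
  return false
end algorithm

Algorithm learn-from-set
input : a finite set S
output : a sdfa
begin
  m ← length of the longest string of S
  for e = 1 to m do
    if e is the binary code of a rational sdfa B with infinite language
       and fits(B, S)
    then return B
  end for
  return a fixed sdfa
end algorithm
```

The sums need only be computed to within 1.

**Convergence of the algorithm (Theorem 2, parts 2 and 3)**

Let $A$ be the target and put $t=\tau_n$. We work on the event of Lemma 6, where $m$ has order $\log t$. We show that, for any fixed $B$, the value of *fits*$(B,S_n)$ is eventually true if $B$ is a twin of $A$, and eventually false otherwise.

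If the languages differ, one of the first two tests eventually fails. If they agree, both eventually succeed.

Let $B$ be a twin. The value $t'$ of Lemma 5.1 has $\log t'=O(m)$. By (3), rounding it to a power of $1+1/m$ changes each sum by $O(1)$. By Lemma 6 all discrepancies are then $O(m^{2/3})$, and $B$ is accepted.

Let $B$ have the same language without being a twin. On each grid of Lemma 5.2, the sign of $\Delta$ is that of an affine function of $(i,j)$. For large $m$, the parts of $G_1[m^2]$ and $G_2[m^2]$ where $\Delta$ is positive or negative are thus four test sets. For every $t'$, one of them has $|\sum_E\Delta|\ge cm$. By Lemma 6, $B$ is rejected.

This argument does not use rationality, and proves part 2: test whether $A$ fits $S_n$. For part 3, let $B$ be the twin of the target with least code. It is eventually accepted, and the finitely many earlier automata are eventually rejected. The running time is polynomial in $m$ and in the total length of $S_n$. ◇

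**Corollary 1**

1. A recursively enumerable class of rational sdfa is identifiable with probability one from the set if and only if any two twins in the class generate the same distribution.
2. Among strongly connected rational sdfa that are not single cycles, the set identifies the states, transitions and probabilities of the minimal automaton. Only the choice of initial state can remain ambiguous.

**Proof**

1. Necessity is Theorem 2.1. For sufficiency, let the algorithm try, in order, the automata produced by $m$ steps of the enumeration.

2. Let $A,B$ be twins in this class. Their language is not slender, so they are of type (b). The set $D$ is a finite union of lines and strings, and has boundedly many prefixes of each length. The language $L$ does not. Some prefix $u$ of $L$ is therefore not a prefix of $D$, and the states reached by $u$ in $A$ and $B$ generate the same distribution.

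Every state is reachable from these two. So the states of $A$ and of $B$ generate the same collection of distributions. This collection determines the minimal automaton apart from its initial state. ◇

## Conclusion

We have determined what an expert still teaches once the examples are shuffled. The set identifies a sdfa exactly up to twins. For generic strongly connected automata it gives the probabilities by an explicit formula. It also retains the fraction $s(1-s)\zeta(2-s)$ of the Fisher information in all directions but one, and an explicit positive fraction in the last.

Several problems remain. The algorithm of section 5 proceeds by enumeration and has no polynomial bound on the amount of data; a state-merging algorithm built on Proposition 1 would be more practical. Theorem 1 does not cover lattice weights, where we expect periodic fluctuations, or automata with several components, where we expect several exponents. Finally, we do not know what should replace the twin relation for non-deterministic automata.
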